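\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof sketch.}}{\par\medskip}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sh}{\operatorname{sh}}

\title{Beyond Ordinal Greedy:\\ Asymptotically Optimal Randomized Algorithms\\ for ABC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study network formation when agents have hidden, symmetric, non-negative utilities for their connections and report only rankings. In an ABC System the network must have degrees at most $b$, have components of at most $c$ nodes, and belong to a given attachment set. Abramowitz and Anshelevich proved that Ordinal Greedy is a $(b+1)$-approximation for every such system. We show that in the worst case no deterministic ordinal algorithm does better, and that randomized algorithms do. For every ABC System, a random star forest computed in polynomial time is, in expectation, a $(\frac{b+3}{2}+\sqrt{b+2})$-approximation. This improves on $b+1$ for all $b\ge 8$, and a lower bound shows that the best worst-case factor is $b/2+\Theta(\sqrt b)$. If feasible solutions are $d$-sparse, the same algorithm achieves $(1+\sqrt{d+2})^2$ for all $b$ and $c$. If node-disjoint unions of feasible solutions are feasible, as in coalition formation, the improvement is exponential: the best worst-case factor is $(1+o(1))\ln b$. Our algorithm for this last bound may take exponential time. A variant that loses a factor of $2$ runs in polynomial time for each fixed $c$, given a feasibility oracle.
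\end{abstract}

\section{Introduction}

An organizer who is forming teams can usually get each participant to rank the others. It is much harder to learn how much each collaboration is worth. The {\em implicit utilitarian} approach assumes that numerical utilities exist behind the rankings, and judges an algorithm that sees only the rankings by the total utility it obtains. The basic question is how much utility must be lost because the numbers are missing.

We study this question in the network formation model of Abramowitz and Anshelevich \cite{AA18}. The agents are the nodes of a complete graph $G=(\cN,\cE)$, and each edge has a hidden non-negative weight. Each agent ranks its incident edges in a way that agrees with these weights. From the rankings alone, we must choose a feasible subgraph of large total weight. The weights need not be normalized or form a metric.

\paragraph{ABC Systems} The feasible subgraphs of an {\em ABC System} are those that have maximum degree at most $b$, have at most $c$ nodes in each component, and belong to an {\em attachment set} $\cA$. An attachment set is a nonempty family of edge sets that is closed under two operations: deleting an edge, and adding an edge between two different components. The forests, the planar graphs, and the graphs of girth at least $k$ are examples.

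The main theorem of \cite{AA18} states that {\em Ordinal Greedy}, which keeps adding a locally heaviest feasible edge, is a $(b+1)$-approximation for every ABC System. The tight example given there concerns greedy algorithms. It does not decide whether the factor $b+1$ is caused by the lack of information or by the choice of algorithm.

\subsection{Our Contributions}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Deterministic} & \multicolumn{2}{c|}{Randomized}\\
ABC Systems & Upper \cite{AA18} & Lower & Upper & Lower\\
\hline\hline
All & $b+1$ & $b+1$ & $\frac{b+3}{2}+\sqrt{b+2}$ & $\frac b2+\sqrt{b/32}$\\
\hline
$d$-sparse, $d\ge1$ & $b+1$ & $b$ & $d+3+2\sqrt{d+2}$ & $d+\sqrt d/4$\\
\hline
Separable & $b+1$ & $b+1$ & $\ln b+O(\ln\ln b)$ & $\ln b-\frac12$\\
\hline
\end{tabular}
\caption{Worst-case ordinal approximation factors over each class, with $c$ arbitrary. The last three columns are proved in this paper. The randomized lower bound for sparse systems takes $2d$ to be an integer and $b=2d$. The randomized upper bound for separable systems places no limit on running time.}
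\label{table}
\end{table}

Our results are summarized in Table~\ref{table}. We first give a polynomial-time algorithm, {\em Random Stars}, whose approximation factor on every ABC System is at most $\frac{b+3}{2}+\sqrt{b+2}$ (Theorem~\ref{thm:stars}). This is smaller than $b+1$ exactly when $b\ge8$. No ordinal algorithm can guarantee less than $\frac b2+\sqrt{b/32}$ on all ABC Systems (Theorem~\ref{thm:randlower}), so both the leading term and the order of the second term are best possible. Randomization is necessary: every deterministic ordinal algorithm loses a factor of $b+1$, even if the only constraint is that components have at most $b+1$ nodes (Theorem~\ref{thm:det}).

Second, Random Stars achieves the factor $(1+\sqrt{d+2})^2$ on every ABC System whose feasible solutions are $d$-sparse. The bound of $\max\{2,d+1\}$ in \cite{AA18} applies only when components may have any size, whereas ours holds for every $c$. For example, we obtain constant factors for forests and planar subgraphs with bounded degrees and components. On these problems, with sufficiently many agents, every deterministic ordinal algorithm loses a factor greater than $b$.

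Finally, call a system {\em separable} if the union of two node-disjoint feasible subgraphs is feasible. Forests, tours, planar subgraphs, $b$-matchings and girth constraints all give separable systems, with or without a bound on component size. So does the coalition formation problem used as the tight example in \cite{AA18}. For separable systems we reduce the factor from $b+1$ to $\ln b+O(\ln\ln b)$, in possibly exponential time. For fixed $c$ and given a feasibility oracle, we obtain twice this factor in polynomial time (Theorem~\ref{thm:log}). The leading term $\ln b$ is optimal, including its constant (Theorem~\ref{thm:loglower}).

\subsection{Related Work}

Measuring ordinal mechanisms against hidden utilities goes back to Procaccia and Rosenschein \cite{PR06}; see \cite{survey} for a survey. For graph problems, much of this literature assumes metric weights, as in the work of Anshelevich and Sekar on matching and clustering \cite{AS16} and recent work on minimum spanning trees \cite{GSS26}. Amanatidis et al.\ \cite{ABFV22} consider bounded-degree subgraphs with asymmetric utilities, and allow a few numerical queries per agent. The closest work to ours is \cite{AA18}, from which we take the model, the notion of sparsity, and the reduction to binary weights. We know of no earlier improvement of its bound for ABC Systems.

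Coalitions of size at most $c$ have also been studied with known weights. Levinger et al.\ \cite{LHSA24} give polynomial-time approximations with factor $c-1$ or $c$, and Flammini et al.\ \cite{FMMSZ21} treat agents who arrive online. Matuschke, Skutella and Soto \cite{MSS18} show that randomization helps for robust matchings, where the weights are known and a cardinality bound is hidden.

Several of our tools have been used elsewhere. Star forests with random centers appear in the study of star arboricity \cite{AMR92}. Comparing a greedy run with the run in which one node is deleted is familiar from online matching \cite{KVV90,BM08}. For separable systems we keep the edges that a random sample covers exactly once, as in algorithms for unique coverage \cite{DFHS08}, and we use randomly shifted geometric scales, as in \cite{MSS18}. We turn a rounding procedure into a lottery following Carr and Vempala \cite{CV02}, implemented with multiplicative weights \cite{FS97}.

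\section{Model and Problem Statements}

There are $n\ge3$ agents. A {\em profile} $\sigma$ gives, for each node $v$, a strict ranking of the edges at $v$. A weight function $w:\cE\to\mathbb{R}_{\ge0}$ is {\em consistent} with $\sigma$ if $w(e)\ge w(f)$ whenever a common endpoint prefers $e$ to $f$. We identify a subgraph with its edge set $F$, write $V(F)$ for the set of endpoints of its edges, and write $w(F)=\sum_{e\in F}w(e)$.

Let $\cL$ be the family of feasible sets, and let $OPT_w$ be a feasible set of maximum weight. An {\em ordinal algorithm} is given $\cL$ and $\sigma$, and returns a possibly random set $S$ that always belongs to $\cL$. It has {\em approximation factor} $\alpha$ if
\[
\alpha\,\Ex[w(S)]\ge w(OPT_w)
\]
for every $\sigma$ and every consistent $w$. The weights do not depend on the algorithm's random choices.

In an ABC System we assume $1\le b<c\le n$, as in \cite{AA18}. Every attachment set contains the empty set, and hence contains every forest. Therefore {\em a node-disjoint union of stars, each with at most $b$ edges, is feasible in every ABC System}. We consider the following special cases.

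\begin{description}
\item[$d$-Sparse Systems:] $|F|\le d\,|V(F)|$ for every $F\in\cL$. This always holds with $d=b/2$.
\item[Separable Systems:] $F\cup F'\in\cL$ whenever $F,F'\in\cL$ and $V(F)\cap V(F')=\emptyset$.
\item[Coalition Formation:] $c=b+1$ and $\cA$ contains all subgraphs. This system is separable.
\end{description}

\section{Algorithmic Framework}

In this section we replace the hidden weights by a family of edge sets. We then define Random Stars and prove the property on which its analysis rests.

\subsection{Closed Sets}

\begin{definition}[Closed Set]
A set $U\subseteq\cE$ is {\em closed} for $\sigma$ if, at every node, the edges of $U$ form a possibly empty prefix of that node's ranking. We let $r(U)$ be the largest size of a feasible subset of $U$.
\end{definition}

Theorem~1 of \cite{AA18} shows that binary weights are the worst case for Ordinal Greedy. The usual level-set argument gives the same conclusion for every ordinal algorithm.

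\begin{lemma}\label{lem:closed}
Suppose that $\cL$ is closed under taking subsets. An ordinal algorithm has approximation factor $\alpha$ if and only if $\alpha\,\Ex|S\cap U|\ge r(U)$ for every profile and every closed set $U$.
\end{lemma}

\begin{proof}
The indicator function of a closed set is a consistent weight function, so the condition is necessary. Conversely, if $w$ is consistent then each set $U_t=\{e:w(e)>t\}$ is closed. Since $OPT_w\cap U_t$ is feasible,
\[
w(OPT_w)=\int_0^\infty|OPT_w\cap U_t|\,dt\le\int_0^\infty r(U_t)\,dt\le\alpha\int_0^\infty\Ex|S\cap U_t|\,dt=\alpha\,\Ex[w(S)].\qedhere
\]
\end{proof}

The profile need not reveal the order of all edges by weight. The following weaker order is enough for us.

\begin{lemma}\label{lem:order}
From $\sigma$ one can compute in polynomial time an ordering of $\cE$ with the following property. If $U$ is closed and $f\in U$, then every earlier edge adjacent to $f$ is in $U$.
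\end{lemma}

\begin{proof}
Form a digraph on $\cE$ with an arc $e\to f$ whenever a common endpoint prefers $e$ to $f$. A closed set containing $f$ contains every edge from which $f$ is reachable. List the strongly connected components in topological order, and order each one arbitrarily. Suppose that $e$ precedes an adjacent edge $f$. Either $e\to f$ is an arc, or $f\to e$ is an arc and the two edges lie in the same component. In both cases $f$ is reachable from $e$.
\end{proof}

\subsection{The Random Stars Algorithm}

Ordinal Greedy can fill a component with nodes that would each have been the center of a valuable star. Random Stars avoids this by choosing the centers in advance. Its output is a disjoint union of stars with at most $b$ edges each, so it never needs to consult $\cA$ or $c$.

\begin{algorithm}[htb]
\caption{Random Stars}
\textbf{Input:} Profile $\sigma$, degree limit $b$, probability $p\in(0,1)$\;
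Independently make each node a {\em hub} with probability $p$, and a {\em guest} otherwise\;
Give each hub capacity $b$ and each guest capacity $1$, and set $S=\emptyset$\;
\For{each edge $e$, in the order of Lemma~\ref{lem:order}}{
 Add $e$ to $S$ if it joins a hub and a guest whose degrees in $S$ are both below capacity\;
}
\textbf{Output:} $S$
\end{algorithm}

\subsection{Properties of Random Stars}\label{sub:properties}

Fix a closed set $U$ and the role, hub or guest, of every node. The decision on an edge depends only on the decisions on earlier adjacent edges. By Lemma~\ref{lem:order} and induction, $X=S\cap U$ is exactly the set obtained by scanning only the edges of $U$.

For a node $v$, let $X^{-v}$ be the set obtained by scanning only the edges of $U$ that are not incident to $v$. Note that $X^{-v}$ does not depend on the role of $v$.

\begin{lemma}\label{lem:monotone}
If $x\ne v$ has the same role as $v$, then $\deg_X(x)\le\deg_{X^{-v}}(x)$. If $y$ has the opposite role, then $\deg_X(y)\ge\deg_{X^{-v}}(y)$.
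\end{lemma}

\begin{proof}
We run the two scans together and show that the inequalities hold at all times. Call a node {\em full} if its degree equals its capacity. Adding an edge at $v$ to $X$ preserves the inequalities, and so does any edge on which the scans agree. Any other edge has the form $(x,y)$, with $x$ and $y$ as in the statement, and is accepted by exactly one scan.

Suppose it is added only to $X$. Then $y$ was not full in $X$, so by induction it was not full in $X^{-v}$. Thus $x$ is full in $X^{-v}$, and the inequality at $x$ still holds after the addition. The inequality at $y$ can only gain slack.

Suppose it is added only to $X^{-v}$. Then $x$ was not full in $X^{-v}$, so it was not full in $X$. Thus $y$ is full in $X$, and the inequality at $y$ still holds. The inequality at $x$ can only gain slack.
\end{proof}

\section{Ordinal Approximation for ABC Systems}

We now prove the guarantee for Random Stars. Afterwards we show that it is asymptotically tight, and that deterministic algorithms cannot improve on $b+1$.

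\begin{theorem}\label{thm:stars}
For any ABC System, Random Stars with $p=1/(1+\sqrt{b+2})$ has approximation factor
\[
\tfrac12\bigl(1+\sqrt{b+2}\bigr)^2=\frac{b+3}{2}+\sqrt{b+2}.
\]
For any $d$-sparse ABC System, Random Stars with $p=1/(1+\sqrt{d+2})$ has approximation factor $(1+\sqrt{d+2})^2$.
\end{theorem}

\begin{proofsketch}
We split each edge of an optimal solution between its endpoints so that no node receives more than $d$ in total. A guest with an edge in our solution pays for its shares with that edge. The other guests are paid for by their neighbors: if $k$ neighbors of $v$ in the optimal solution are guests left uncovered in the absence of $v$, then $v$ would collect at least $k$ edges as a hub. These two payments contribute about $d$ and $1/p$ to the factor. We also lose a fraction $p$ of the shares, namely those held by hubs.
\end{proofsketch}

\begin{proof}
Fix a closed set $U$ and a feasible $F\subseteq U$ with $|F|=r(U)$. Let $X$ and $X^{-v}$ be as in Section~\ref{sub:properties}. Let $\Gamma(v)$ be the set of neighbors of $v$ in $F$, so that $|\Gamma(v)|\le b$. Define three indicator variables:
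\begin{itemize}
\item $J_u=1$ if $u$ is a guest;
\item $I_u=1$ if $u$ is a guest and has an edge in $X$;
\item $I_u^{-v}=1$ if $u$ is a guest and has an edge in $X^{-v}$, for $u\ne v$.
\end{itemize}
Let $D_v=\deg_X(v)$ if $v$ is a hub, and $D_v=0$ otherwise. Then $\sum_uI_u=\sum_vD_v=|X|$.

\begin{claim}\label{claim:hub}
For every node $v$, we have $\Ex[D_v]\ge p\,\Ex\sum_{u\in\Gamma(v)}(J_u-I_u^{-v})$.
\end{claim}

\begin{proof}
The sum is independent of the role of $v$, so it suffices to show that it is at most $D_v$ whenever $v$ is a hub. If $D_v=b$, this follows from $|\Gamma(v)|\le b$. Otherwise $v$ is never full. Each guest $u\in\Gamma(v)$ then has an edge in $X$, because $(u,v)\in U$ is scanned. Hence
\[
\sum_{u\in\Gamma(v)}(J_u-I_u^{-v})=\sum_{u\in\Gamma(v)}(I_u-I_u^{-v})\le\sum_{u\ne v}(I_u-I_u^{-v})=|X|-|X^{-v}|\le D_v.
\]
The first inequality is Lemma~\ref{lem:monotone} applied to the guests, and the second is the same lemma applied to the hubs other than $v$.
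\end{proof}

\begin{claim}\label{claim:guest}
For every node $v$ and every choice of roles, $\sum_{u\ne v}\max\{0,I_u^{-v}-I_u\}\le I_v$.
\end{claim}

\begin{proof}
If $v$ is a hub, every term is zero by Lemma~\ref{lem:monotone}. If $v$ is a guest, the lemma gives $I_u^{-v}\ge I_u$ for all $u\ne v$, so the sum equals $|X^{-v}|-|X|+I_v$. Applying the lemma to the hubs gives $|X^{-v}|\le|X|$.
\end{proof}

\noindent\textbf{Charging Scheme:} Divide each edge $(u,v)\in F$ into a share $\lambda(u,v)$ held by $u$ and a share $\lambda(v,u)$ held by $v$, so that
\[
\lambda(u,v)+\lambda(v,u)=1,\qquad 0\le\lambda(u,v)\le\mu,\qquad\sum_{v\in\Gamma(u)}\lambda(u,v)\le d.
\]
In any ABC System, equal shares satisfy these conditions with $\mu=1/2$ and $d=b/2$. In a $d$-sparse system such shares exist with $\mu=1$. This follows from the fractional form of Hall's theorem, since $|F'|\le d|V(F')|$ for every $F'\subseteq F$; the same assignment is used in \cite{AA18}.

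For $u\in\Gamma(v)$ write
\[
J_u=(J_u-I_u^{-v})+(I_u^{-v}-I_u)+I_u.
\]
Multiply by $\lambda(u,v)$, sum over $u\in\Gamma(v)$, and take expectations. The first term on the right is non-negative, so Claims~\ref{claim:hub} and~\ref{claim:guest} give
\[
(1-p)\sum_{u\in\Gamma(v)}\lambda(u,v)\le\frac{\mu}{p}\,\Ex[D_v]+\mu\,\Ex[I_v]+\sum_{u\in\Gamma(v)}\lambda(u,v)\,\Ex[I_u].
\]
Summing over $v$ yields $(1-p)|F|\le(\mu/p+\mu+d)\,\Ex|X|$. By Lemma~\ref{lem:closed}, the algorithm has approximation factor
\[
\frac{\mu/p+\mu+d}{1-p}=\frac{\mu}{p}+\frac{d+2\mu}{1-p}.
\]
At $p=\sqrt\mu/(\sqrt\mu+\sqrt{d+2\mu})$ this equals $(\sqrt\mu+\sqrt{d+2\mu})^2$. The two choices of shares give the two statements.
\end{proof}

Forests are $1$-sparse and planar graphs are $3$-sparse, so we obtain the following.

\begin{corollary}
For all limits $b$ and $c$ on degree and component size, Random Stars is a $7.47$-approximation for the maximum weight forest and a $10.48$-approximation for the maximum weight planar subgraph subject to these limits.
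\end{corollary}

\subsection{A Lower Bound for Randomized Algorithms}

In each of our lower bounds, the profile is defined by listing all edges and letting every node prefer earlier edges. The first bound shows that a term of order $\sqrt b$ in Theorem~\ref{thm:stars} is unavoidable.

\begin{theorem}\label{thm:randlower}
For every $b\ge1$ and $\epsilon>0$ there is an ABC System with degree limit $b$ on which no randomized ordinal algorithm has approximation factor less than $\frac b2+\sqrt{b/32}-\epsilon$.
\end{theorem}

This system is $d$-sparse for $d=b/2$, which gives the entry $d+\sqrt d/4$ in Table~\ref{table}.

\begin{proofsketch}
We take many copies of a gadget and allow cycles in only one of them. In some copy the algorithm must then almost always use a forest, while the optimum may use cliques. To come close to the factor $b/2$, the forest must join a central clique into very few components. It must also attach to that clique many nodes from each of $\Theta(\sqrt b)$ other groups. The few components do not have room for all these nodes.
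\end{proofsketch}

\begin{proof}
Let $c=b+1$ and $s=\lceil\sqrt{2c}\,\rceil-2\ge0$. A gadget consists of disjoint sets $B_0,\dots,B_s$ of $c$ nodes each. Its edge list begins with the edges inside $B_0$. Then, for $j=1,\dots,s$ in turn, come the edges between $B_0$ and $B_j$, followed by the edges inside $B_j$. Take $g\ge2$ disjoint gadgets, concatenate their lists, and put all remaining edges last.

Let $\cA$ consist of the edge sets $F$ for which the node set of a single gadget contains every cycle of $F$. Deleting an edge or joining two components creates no cycle, so $\cA$ is an attachment set.

Suppose that an algorithm has factor $\alpha$, and let $S$ be its output. At most one gadget contains a cycle of $S$, so some gadget does so with probability at most $1/g$. Fix this gadget. Let $S'$ be the set of edges of $S$ inside it if they form a forest, and let $S'=\emptyset$ otherwise. Every prefix $U$ of the gadget's list is closed, and $|S\cap U|\le r(U)$ always holds. Therefore
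\begin{equation}\label{eq:forest}
\Ex|S'\cap U|\ge\beta\,r(U),\qquad\text{where }\beta=\frac1\alpha-\frac1g.
\end{equation}
We will bound $\beta$ from above, so assume $\beta>0$ and put $\eta=1-\beta b/2$.

Let $U_0$ be the set of edges inside $B_0$, so that $r(U_0)=\binom c2=cb/2$. For $1\le j\le s$, let $U_j$ be the prefix ending with the last edge between $B_0$ and $B_j$. To bound $r(U_j)$, use each of $B_1,\dots,B_{j-1}$ as a component. With $h=\lfloor c/2\rfloor$, form another component from $h$ nodes of $B_0$ and $c-h$ nodes of $B_j$, and one more from the rest of $B_0\cup B_j$. The last two contain $\binom h2+\binom{c-h}2+2h(c-h)=\binom c2+\lfloor c^2/4\rfloor$ edges of $U_j$. Thus $r(U_j)\ge(j+\frac12)\binom c2$, and \eqref{eq:forest} gives
\begin{equation}\label{eq:prefix}
\Ex|S'\cap U_0|\ge(1-\eta)c,\qquad\Ex|S'\cap U_j|\ge(1-\eta)\bigl(j+\tfrac12\bigr)c.
\end{equation}

Let $\kappa=c-|S'\cap U_0|$ be the number of components of the forest $(B_0,S'\cap U_0)$. Let $t_j$ be the number of nodes of $B_j$ joined to $B_0$ by an edge of $S'$. The forest $S'\cap U_j$ touches at most $jc+t_j$ nodes, so it has at most that many edges. By \eqref{eq:prefix},
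\[
\Ex[\kappa]\le\eta c,\qquad\Ex[t_j]\ge\Bigl(\tfrac12-\eta\bigl(j+\tfrac12\bigr)\Bigr)c.
\]
At most $\kappa$ components of $S'$ meet $B_0$, counting isolated nodes, and each has at most $c$ nodes. Hence $c+\sum_jt_j\le\kappa c$. Taking expectations and dividing by $c$, we get
\[
1+\frac s2-\eta\,\frac{s(s+2)}2\le\eta c.
\]
It follows that $\eta>0$ and
\[
\frac1\eta\le\frac{2c}{s+2}+s\le2\sqrt{2c}-1\le2\sqrt{2b}+1.
\]
Consequently
\[
\frac1\alpha-\frac1g=\frac{2(1-\eta)}{b}\le\frac2b\cdot\frac{2\sqrt{2b}}{2\sqrt{2b}+1}=\Bigl(\frac b2+\sqrt{b/32}\Bigr)^{-1}.
\]
Choosing $g$ large enough in terms of $b$ and $\epsilon$ completes the proof.
\end{proof}

\subsection{A Lower Bound for Deterministic Algorithms}

The next bound holds for every attachment set. Together with \cite{AA18}, it shows that the best deterministic factor for ABC Systems, and already for Coalition Formation, is exactly $b+1$.

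\begin{theorem}\label{thm:det}
For any ABC System with $n\ge(2b)^{c+1}$, no deterministic ordinal algorithm has approximation factor less than $bc/(c-1)$. When $c=b+1$ this bound is $b+1$.
\end{theorem}

\begin{proof}
Choose in $G$ a complete rooted tree $T$ of depth $c$ in which every internal node has $2b$ children. List the edges of $T$ by increasing depth, followed by all other edges. Let $S$ be the output of the algorithm, let $P$ be the node set of the component of the root in $S\cap T$, and let $k=|P|$. Since $k\le c$, every node of $P$ is internal in $T$.

Let $U$ consist of all edges from nodes of $P$ to their children. At a node of $P$, the set $U$ contains exactly the tree edges. At any other node it contains at most the edge to the parent, which is that node's first choice. So $U$ is closed. By the definition of $P$, we have $|S\cap U|=k-1$.

Each node of $P$ has at most $b$ children in $P$, and hence at least $b$ children outside $P$. This gives $k$ node-disjoint stars in $U$ with $b$ edges each, so $r(U)\ge bk$. By Lemma~\ref{lem:closed}, an approximation factor $\alpha$ must satisfy $\alpha(k-1)\ge bk$. Thus $k\ge2$ and $\alpha\ge bk/(k-1)\ge bc/(c-1)$.
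\end{proof}

\section{Separable Systems and Coalition Formation}

In the proof of Theorem~\ref{thm:randlower}, a cycle in one gadget forbids cycles in all the others. Separable systems have no such interaction between components, and their approximation factor turns out to be exponentially smaller. For $0<\delta<1/4$ define
\[
R=1+\frac{2b\ln(1/\delta)}{\delta^2},\qquad\Lambda(b,\delta)=\frac{\ln R}{1-4\delta}.
\]
Taking $\delta=1/(5+\ln b)$ gives $\Lambda(b,\delta)=\ln b+O(\ln\ln b)$ as $b\to\infty$. As a numerical example, $\Lambda(100,1/20)<16$.

\begin{theorem}\label{thm:log}
For any separable ABC System and any $0<\delta<1/4$:
\begin{enumerate}
\item[(i)] there is a randomized ordinal algorithm with approximation factor $\Lambda(b,\delta)$;
\item[(ii)] there is a randomized ordinal algorithm with approximation factor $2\Lambda(b,\delta)$ which, given a feasibility oracle, runs in time polynomial in $n$ and $1/\delta$ for each fixed $c$.
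\end{enumerate}
\end{theorem}

The proof of (i) uses only that $\cL$ is separable, is closed under taking subsets, and has degrees at most $b$. It therefore also covers families that lack the attachment property.

\begin{proofsketch}
A linear program, built from the profile alone, describes vectors $z$ whose total on each closed set $U$ is at least $r(U)$. We would like to select each edge $e$ with probability about $z_e/\ln b$. By duality, it is enough to round the dual program for an arbitrary vector $q$ of artificial edge weights. To do so, we sample feasible sets and let every node side with the sample that reaches furthest down its ranking. Sampling at rate $T$ works well for the edges with $q_e$ near $1/T$. Rates that differ by a factor somewhat larger than $b$ can be used together with little loss, and this is the source of the factor $\ln b$.
\end{proofsketch}

\begin{proof}
Let $m=|\cE|$. For part (i), let $\cK$ be the family of nonempty feasible sets and put $k=1$. For part (ii), let $\cK$ be the family of nonempty connected feasible sets and put $k=2$.

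The {\em shadow} $\sh(K)$ of an edge set $K$ consists of $K$ together with every edge that some common endpoint prefers to an edge of $K$. Two properties are immediate.
\begin{enumerate}
\item[(a)] If $K\subseteq U$ and $U$ is closed, then $\sh(K)\subseteq U$.
\item[(b)] If $e\in K$ and $f\in K'$ share an endpoint, then $e\in\sh(K')$ or $f\in\sh(K)$.
\end{enumerate}
Define the polyhedron
\[
Z=\bigl\{z\in\mathbb{R}_{\ge0}^{\cE}\;:\;z(\sh(K))\ge|K|\text{ for all }K\in\cK\bigr\}.
\]
It is nonempty because it contains the all-ones vector.

\begin{claim}\label{claim:cover}
If $z\in Z$ and $U$ is closed, then $k\,z(U)\ge r(U)$.
\end{claim}

\begin{proof}
Let $F\subseteq U$ be feasible with $|F|=r(U)$. In part (i), property (a) gives $|F|\le z(\sh(F))\le z(U)$. In part (ii), each component $K$ of $F$ satisfies $|K|\le z(\sh(K))$ and $\sh(K)\subseteq U$. Every edge of $\sh(K)$ has an endpoint in $V(K)$, so no edge lies in the shadows of more than two components. Summing over the components gives $|F|\le2z(U)$.
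\end{proof}

The next claim is the main step. Put $\gamma=\dfrac{\ln R}{(1-\delta)(1-2\delta)}$.

\begin{claim}\label{claim:round}
Given a positive vector $q\in\mathbb{R}^{\cE}$, we can compute a vector $z\in Z\cap[0,m]^{\cE}$ and sample a feasible set $S$ such that $\gamma\,\Ex[q(S)]\ge q\cdot z$.
\end{claim}

\begin{proof}
Let $z$ minimize $q\cdot z$ over $Z$. No coordinate of $z$ exceeds $m$, since lowering it to $m$ would preserve all constraints and reduce the objective. By linear programming duality there are numbers $y_K\ge0$, for $K\in\cK$, such that
\[
\sum_K|K|\,y_K=q\cdot z,\qquad\sum_{K:\,e\in\sh(K)}y_K\le q_e\quad\text{for every edge }e.
\]
Put $x_e=\sum_{K\ni e}y_K$, so that $\sum_ex_e=q\cdot z$.

\medskip\noindent\textbf{Sampling at one rate:} Fix $T>0$. Independently for each $K\in\cK$, draw a Poisson number of copies of $K$ with mean $Ty_K$. From each copy, keep the edges that are not in the shadow of any other copy, including other copies of the same set. Let $X_T$ be the set of all kept edges.

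The edges kept from one copy form a feasible set. By (b), edges kept from different copies share no endpoint. Since the system is separable, $X_T$ is feasible. An edge $e$ is in $X_T$ exactly when just one copy has $e$ in its shadow and that copy contains $e$. Hence
\begin{equation}\label{eq:isolate}
\Pr[e\in X_T]=Tx_e\exp\Bigl(-T\sum_{K:\,e\in\sh(K)}y_K\Bigr)\ge Tx_e\exp(-Tq_e).
\end{equation}

\medskip\noindent\textbf{Combining rates:} Let $L=\ln(1/\delta)$. Draw $\theta$ uniformly from $[0,1)$. For each $j\in\mathbb{Z}$ put $T_j=R^{j+\theta}$, sample $X_{T_j}$, and let
\[
Y_j=\{e\in X_{T_j}:\delta\le T_jq_e\le L\}.
\]
Since $R>L/\delta$, each edge satisfies $\delta\le T_jq_e\le L$ for at most one $j$. So the sets $Y_j$ are disjoint, and at most $m$ of them need to be sampled. Let $Y$ be their union. For a non-negative function $\varphi$ we have $\Ex\sum_j\varphi(T_j)=\frac1{\ln R}\int_0^\infty\varphi(T)\,\frac{dT}{T}$. With \eqref{eq:isolate}, this gives
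\begin{equation}\label{eq:value}
\Ex[q(Y)]\ge\sum_e\frac{x_e}{\ln R}\int_{\delta/q_e}^{L/q_e}q_e\exp(-Tq_e)\,dT=\frac{\exp(-\delta)-\delta}{\ln R}\sum_ex_e\ge\frac{1-2\delta}{\ln R}\;q\cdot z.
\end{equation}

\medskip\noindent\textbf{Removing conflicts:} Obtain $S$ from $Y$ by deleting every edge $f\in Y_j$ that shares an endpoint with an edge $e\in Y_i$ for some $i<j$. Surviving edges from different sets $Y_j$ share no endpoint, so $S$ is feasible by separability.

Charge each deleted edge $f$ to one such edge $e$. We have $q_f\le L/T_j\le(L/\delta)R^{i-j}q_e$. Because $Y_j$ has degrees at most $b$, at most $2b$ of its edges are charged to $e$. The total charge to $e$ is therefore at most
\[
\frac{2bL}{\delta}\,q_e\sum_{j>i}R^{i-j}=\frac{2bL}{\delta(R-1)}\,q_e=\delta q_e.
\]
Thus $q(S)\ge(1-\delta)q(Y)$, and \eqref{eq:value} proves the claim.
\end{proof}

\noindent\textbf{The algorithm:} We choose the artificial weights by multiplicative updates, using the following standard guarantee \cite[Theorem~2.2]{CBL06}. Let $\ell^1,\dots,\ell^M\in\mathbb{R}^{\cE}$ be any vectors whose entries lie in a common interval of length $W$. Let $q^t$ be the probability vector with $q_e^t$ proportional to $\exp(-\xi\sum_{t'<t}\ell_e^{t'})$, where $\xi=W^{-1}\sqrt{8\ln m/M}$. Then for every $e$,
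\begin{equation}\label{eq:hedge}
\frac1M\sum_{t=1}^M\ell_e^t\ge\frac1M\sum_{t=1}^Mq^t\cdot\ell^t-W\sqrt{\frac{\ln m}{2M}}.
\end{equation}

Take $W=m+\gamma$ and $M=\lceil8W^2m^2\ln m/\delta^2\rceil$, so that the last term is at most $\delta/(4m)$. In round $t=1,\dots,M$, apply Claim~\ref{claim:round} to $q^t$ with fresh randomness, obtaining $z^t$ and $S^t$, and set
\[
\ell_e^t=\gamma\,\mathbf{1}[e\in S^t]-z_e^t\in[-m,\gamma].
\]
The output $S$ is a uniformly random one of $S^1,\dots,S^M$. The algorithm uses only $\sigma$ and $\cL$.

Conditioning on the earlier rounds, Claim~\ref{claim:round} gives $\Ex[q^t\cdot\ell^t]\ge0$. Taking expectations in \eqref{eq:hedge}, we obtain, with $\delta/(4m)$ to spare,
\[
\gamma\Pr[e\in S]\ge\frac1M\sum_{t=1}^M\Ex[z_e^t]-\frac{\delta}{2m}\qquad\text{for every edge }e.
\]
Let $U$ be a closed set with $r(U)\ge1$. Summing over $e\in U$ and using Claim~\ref{claim:cover} and $k\le2$,
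\[
\gamma\,\Ex|S\cap U|\ge\frac{r(U)}k-\frac\delta2\ge(1-\delta)\,\frac{r(U)}k.
\]
By Lemma~\ref{lem:closed}, the algorithm has approximation factor $k\gamma/(1-\delta)$. This is at most $k\Lambda(b,\delta)$, because $(1-\delta)^2(1-2\delta)\ge1-4\delta$.

\medskip\noindent\textbf{Running time:} In part (ii), each member of $\cK$ has at most $c$ nodes, so $\cK$ can be listed with at most $n^c2^{c^2}$ feasibility tests. Each of the polynomially many rounds solves a linear program with $m$ variables and $|\cK|$ constraints, and samples at no more than $m$ rates. The sampling only needs to decide whether each Poisson variable is $0$, $1$, or larger. The spare term above allows an additive error of $\delta/(4m)$ in the inequality $\Ex[q^t\cdot\ell^t]\ge0$. Since $|\ell_e^t|\le W$, we may round $q^t$ up to multiples of an inverse polynomial and sample with inverse polynomial error in total variation. Polynomially many bits therefore suffice.
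\end{proof}

\subsection{Coalition Formation}

Coalition Formation has deterministic factor exactly $b+1$. We now show that it also makes the leading term of Theorem~\ref{thm:log}(i) tight.

\begin{theorem}\label{thm:loglower}
For every $b\ge2$ there is a number of agents for which no randomized ordinal algorithm for Coalition Formation has approximation factor less than $\sum_{k=2}^{b+1}\frac1k$. This sum exceeds $\ln b-\frac12$.
\end{theorem}

\begin{proofsketch}
For each $k=2,\dots,c$ we partition the agents into blocks of size $k$, and agents prefer their partners in smaller blocks. The algorithm does not know the largest $k$ for which the blocks are valuable. We arrange the partitions so that their blocks form no short cycles. A coalition then cannot be dense in several of the partitions at once.
\end{proofsketch}

\begin{proof}
Let $c=b+1$. We build the partitions from a finite quotient of a free product, by a standard construction. Let $C_2,\dots,C_c$ be cyclic groups with $|C_k|=k$. A {\em reduced word} is a sequence of non-identity elements of these groups in which consecutive elements come from different groups. Let $\Omega$ be the finite set of reduced words of length at most $c$, including the empty word.

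Let $C_k$ act on $\Omega$ as follows. For each word $\omega\in\Omega$ that does not begin with an element of $C_k$, the group permutes $\{a\omega:a\in C_k\}$ by left multiplication if $\omega$ has length less than $c$, and fixes $\omega$ otherwise. Let $\cN$ be the finite group generated by all these permutations. The product of a nonempty reduced word of length at most $c$ sends the empty word to that word, and so is not the identity. In particular, the $C_k$ embed as subgroups of $\cN$ with pairwise trivial intersections.

The agents are the $n$ elements of $\cN$, and the {\em $k$-blocks} are the left cosets of $C_k$. For each $k$ they partition $\cN$ into sets of size $k$. Two distinct blocks share at most one agent.

\begin{claim}\label{claim:girth}
If $P\subseteq\cN$ and $1\le|P|\le c$, then $\sum_B(|B\cap P|-1)\le|P|-1$, where the sum is over all blocks $B$ that meet $P$.
\end{claim}

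\begin{proof}
Consider the bipartite incidence graph between $P$ and these blocks. Suppose it has a cycle $g_1,B_1,\dots,g_s,B_s,g_{s+1}=g_1$, where necessarily $s\le c$. Each $a_i=g_i^{-1}g_{i+1}$ is a non-identity element of $C_{|B_i|}$. Consecutive blocks are distinct and intersect, so they have different sizes. Then $a_1\cdots a_s$ is a reduced word whose product is the identity, a contradiction. So the incidence graph is a forest. It has fewer edges than vertices, which is the stated inequality.
\end{proof}

List the edges inside $2$-blocks, then those inside $3$-blocks, and so on, with all remaining edges last. The set $U_k$ of edges inside blocks of size at most $k$ is closed. Using the $k$-blocks as coalitions shows that $r(U_k)\ge n(k-1)/2$.

Put $\nu_k=\frac2k-\frac2{k+1}$ for $2\le k<c$ and $\nu_c=\frac2c$, and let $w=\sum_k\nu_k\mathbf{1}_{U_k}$. An edge inside a $k$-block has weight $2/k$, and an edge in no block has weight $0$. If an algorithm has factor $\alpha$ and output $S$, then Lemma~\ref{lem:closed} gives
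\[
\alpha\,\Ex[w(S)]\ge\sum_{k=2}^c\nu_k\,r(U_k)\ge\frac n2\sum_{k=2}^c(k-1)\nu_k=\frac n2\sum_{j=2}^c\sum_{k=j}^c\nu_k=n\sum_{j=2}^c\frac1j.
\]
On the other hand, let $P$ be the node set of a component of $S$. If a $k$-block has $j\ge1$ nodes in $P$, the edges among them have total weight $\frac2k\binom j2\le j-1$. By Claim~\ref{claim:girth}, the component has weight less than $|P|$. Hence $w(S)\le n$, and $\alpha\ge\sum_{j=2}^c1/j$. The last assertion follows from $\sum_{j=1}^c1/j>\ln c+\frac12$.
\end{proof}

\begin{corollary}
With no limit on running time, the best worst-case factor of a randomized ordinal algorithm is $(1+o(1))\ln b$ as $b\to\infty$, both for Coalition Formation and for the class of separable ABC Systems.
\end{corollary}

\section{Conclusion and Further Directions}

The worst-case cost of having only ordinal information in an ABC System is exactly $b+1$ for deterministic algorithms. For randomized algorithms it is $b/2+\Theta(\sqrt b)$ in general, and $(1+o(1))\ln b$ for separable systems.

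Several questions remain. Our general bound does not improve on Ordinal Greedy for $b\le7$, and we have not determined the constant in front of $\sqrt b$. For separable systems our bounds differ by an additive $O(\ln\ln b)$, and we do not know the best factor attainable in polynomial time when $c$ is part of the input. Finally, Ordinal Greedy always returns a pairwise stable network \cite{AA18}, which our algorithms need not do. It would be interesting to know how much of the improvement can be obtained by a lottery over pairwise stable networks, or by a truthful mechanism.

\end{document}
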